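# Sharp Approximation Bounds for Moore–Penrose Inverses of Banded Matrices without an Upper Bound on the Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Tan, and Anitescu showed that the pseudoinverse of a matrix that is banded over a metric space has banded approximations converging at a rate set by the condition number. We show that the largest singular value can be replaced by the distance $\beta$ from the matrix to the block diagonal matrices, which may be arbitrarily smaller. If the nonzero singular values are at least $a$, the worst-case error is $a^{-1}(1+a/\beta)^{-N}$, where $N$ measures the ratio of the bandwidths, up to a factor that is at most $4$ and tends to $1$ as $a/\beta\to0$. This holds in operator norm, for every shape and rank and every finite metric space. We also obtain matching upper and lower bounds for definite and semidefinite matrices. When the largest singular value is prescribed as well, we find the optimal rate and determine exactly when the earlier rate can be improved.

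## 1. Introduction

Let the rows and columns of $A\in\mathbb R^{m\times n}$ be partitioned into groups $\{I_i\}_{i\in V}$ and $\{J_i\}_{i\in V}$, labelled by a finite metric space $(V,d)$. The matrix is *$\bar\kappa$-banded* if
$$A[I_i,J_j]=0\quad\text{whenever } d(i,j)>\bar\kappa .$$
This paper concerns the error
$$e_\kappa(A):=\min\{\|A^+-\widetilde A\|:\ \widetilde A\in\mathbb R^{n\times m}\text{ is $\kappa$-banded}\}.$$
Here $A^+$ is the Moore–Penrose inverse, $\|\cdot\|$ is the spectral norm, and the two partitions exchange roles for $\widetilde A$. We write $\sigma_{>0}(A)$ for the set of nonzero singular values. Throughout, $\bar\kappa>0$, $\kappa\ge0$, and
$$N:=\lfloor\kappa/\bar\kappa\rfloor+1 .$$

Suppose that $A$ is $\bar\kappa$-banded, that $\sigma_{>0}(A)\subseteq[a,\infty)$, and that $\|A-D\|\le\beta$ for some block diagonal $D$. Our main theorem gives
$$e_\kappa(A)\le\frac4a\left(\frac{\beta}{a+\beta}\right)^{N}.\tag{1.1}$$
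Nothing is assumed about $\|A\|$. For all $a,\beta,N$, a bidiagonal matrix shows that $4$ cannot be replaced by a number below $1$.

Earlier bounds assume $\sigma_{>0}(A)\subseteq[a,b]$ and approximate $1/x$ by polynomials, following Demko, Moss, and Smith [6]; see also [3]. The main theorem of Shin, Tan, and Anitescu [13] states that
$$e_\kappa(A)\le\frac{4(b+a)^{3/2}}{ab(b-a)^{1/2}}\left(\frac{b-a}{b+a}\right)^{\lceil(\kappa/\bar\kappa-1)/2\rceil}.\tag{1.2}$$
The optimal odd polynomial, due to Privalov [12] and made explicit by Sünderhauf et al. [14], improves the constant (Proposition 2.9):
$$e_\kappa(A)\le\frac{a+b}{ab}\left(\frac{b-a}{b+a}\right)^{\lfloor N/2\rfloor}.\tag{1.3}$$
For small $a$, these bounds reach accuracy $\varepsilon/a$ at $N\approx(b/a)\log(1/\varepsilon)$, whereas (1.1) needs $N\approx(\beta/a)\log(1/\varepsilon)$. One can always take $\beta\le b$, and $b/\beta$ is unbounded in stiff problems.

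Estimates that ignore the diagonal are familiar for the entries of a resolvent, through the Combes–Thomas method [5, 1, 8]. Two obstacles separate them from (1.1). First, on a general metric space, decay of the off-diagonal blocks does not imply approximability in norm [11]; see [4] for related recent work. We use duality to reduce the approximation problem, with no loss, to one corner of a block tridiagonal matrix. Second, $0$ may be an eigenvalue, so there may be no resolvent to estimate. We integrate over a contour chosen so that the resolvent estimates along it lose nothing in the rate.

**Contributions.** First, we determine the worst-case error in terms of $a$ and $\beta$, up to absolute constants, for general, definite, and semidefinite matrices. The semidefinite result also corrects the corresponding statement in [13]. Second, we find the optimal rate for every triple $(a,b,\beta)$. It is strictly faster than the rate in (1.2) and (1.3) exactly when $\beta<\sqrt{b^2-a^2}$. Third, we find the optimal rate when couplings of different ranges have different sizes.

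**Organization.** Section 2 proves the main theorem and compares it with the literature. Section 3 contains the two refinements. Section 4 gives an application to optimal control, and Section 5 concludes.

## 2. Main Results

We first introduce the parameter $\beta$. We then state and prove the main theorem, and finally relate it to earlier bounds.

### 2.1. Banded Matrices and Their Coupling

By the triangle inequality, bandwidths add under multiplication. They are preserved by sums and transposition. The $0$-banded matrices are the block diagonal ones. Whenever a matrix is assumed symmetric or (semi)definite, its row and column partitions are assumed equal.

**Definition 2.1.** The *coupling* of $A$ is $\beta(A):=\min\{\|A-D\|: D\text{ is $0$-banded}\}$. A *$\beta$-chain* is a real symmetric block tridiagonal matrix, with blocks indexed by $0,\dots,N$, whose block off-diagonal part has norm at most $\beta$. Unit vectors $\xi$ and $\eta$ supported in blocks $0$ and $N$, respectively, are *end vectors*.

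General matrices reduce to symmetric ones through
$$\mathsf H(A):=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad \mathsf H(A)^+=\begin{bmatrix}0&(A^+)^\top\\A^+&0\end{bmatrix},\tag{2.1}$$
where node $i$ receives the indices $I_i\cup(m+J_i)$. The map $\mathsf H$ is linear and preserves norms, bandwidths, and the set $\sigma_{>0}$. Taking the lower left block of an approximant shows that $e_\kappa(A)\le e_\kappa(\mathsf H(A))$.

### 2.2. Main Theorem

For $a,\beta>0$, put
$$g:=a+\beta,\qquad r:=\sqrt{g^2-\beta^2},\qquad \rho:=\frac\beta g,\qquad q:=\frac{\beta}{g+r}=\frac{\sqrt{a+2\beta}-\sqrt a}{\sqrt{a+2\beta}+\sqrt a}.$$
Then $\beta(q^{-1}+q)=2g$ and $\beta(q^{-1}-q)=2r$.

**Theorem 2.2.** *Let $\mathcal E$ be the supremum of $e_\kappa(A)$ over all finite metric spaces and all $\bar\kappa$-banded matrices $A$, of any shape and rank, with $\beta(A)\le\beta$ and $\sigma_{>0}(A)\subseteq[a,\infty)$. Let $\mathcal E_{\rm pd}$ and $\mathcal E_{\rm psd}$ be the suprema over those with $A\succ0$ and $A\succeq0$, respectively. Then*
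$$\frac{\rho^N}{a}\le\mathcal E\le\min\left\{4,\ e^{6(a/\beta)^{1/4}}\right\}\frac{\rho^N}{a},\tag{2.2}$$
$$\frac{2q^N}{a(1+q)^2}\le\mathcal E_{\rm pd}\le\frac{2q^N}{a(1+q^2)^2},\tag{2.3}$$
$$\frac16\left(\frac1a+\frac Nr\right)q^N\le\mathcal E_{\rm psd}\le\left(\frac2a+\frac{11N}{r}\right)q^N.\tag{2.4}$$

In (2.2) and (2.3), the ratio of the upper to the lower bound tends to $1$ as $a/\beta\to0$, uniformly in $N$. This is the regime of mesh refinement. In (2.3) the ratio is always below $3/2$. A kernel costs a factor linear in $N$ in the semidefinite case, and at most a constant in the general case.

The proof uses five lemmas. Lemma 2.3 reduces the problem to chains, Lemmas 2.4–2.6 estimate chains, and Lemma 2.7 provides the examples.

The first lemma adapts a standard device for distance formulas in operator algebras: a linear functional becomes a vector functional on a direct sum of copies of the space. See [2, 9] for this circle of ideas.

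**Lemma 2.3 (Reduction to a chain).** *Let $H\in\mathbb R^{n\times n}$ be symmetric with $e_\kappa(H)>0$. For $M\in\mathbb R^{n\times n}$, let $\widehat M$ be the direct sum of $n$ copies of $M$. There are an orthogonal decomposition $\mathbb R^{n^2}=\mathcal H_0\oplus\dots\oplus\mathcal H_N$ and unit vectors $\xi\in\mathcal H_0$, $\eta\in\mathcal H_N$ such that:*

*(a) $e_\kappa(H)\le\langle\eta,\widehat H^+\xi\rangle$;*

*(b) if $M$ is $\ell\bar\kappa$-banded for an integer $\ell\ge0$, then the $(i,j)$ block of $\widehat M$ vanishes for $|i-j|>\ell$;*

*(c) if $H$ is $\bar\kappa$-banded and $\beta(H)\le\beta$, then $\widehat H$ is a $\beta$-chain.*

*Proof.* Identify $\mathbb R^{n^2}$ with $\mathbb R^{n\times n}$ under the Frobenius inner product, so that $\widehat M$ is left multiplication by $M$. Let $\mathcal S_j$ be the space of $j\bar\kappa$-banded matrices.

The nuclear norm is dual to the spectral norm. Hence there is $W\perp\mathcal S_{N-1}$ of nuclear norm one with
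$$\langle W,H^+\rangle=\operatorname{dist}(H^+,\mathcal S_{N-1})\ge e_\kappa(H).$$
Take a singular value decomposition $W=U\Sigma Z^\top$, and set $\eta=U\Sigma^{1/2}$ and $\xi=Z\Sigma^{1/2}$. These are unit vectors, and $\langle W,M\rangle=\langle\eta,M\xi\rangle$ for every $M$. This gives (a).

Define increasing subspaces by $\mathcal K_{-1}=\{0\}$, $\mathcal K_j=\mathcal S_j\xi$ for $0\le j<N$, and $\mathcal K_j=\mathbb R^{n\times n}$ for $j\ge N$. Put $\mathcal H_j=\mathcal K_j\cap\mathcal K_{j-1}^\perp$. Then $\xi\in\mathcal H_0$ because $I\in\mathcal S_0$, and $\eta\in\mathcal H_N$ because $W\perp\mathcal S_{N-1}$. If $M\in\mathcal S_\ell$, both $M$ and $M^\top$ map $\mathcal K_j$ into $\mathcal K_{j+\ell}$. This gives (b).

For (c), choose a $0$-banded $D$ such that $B=H-D$ has norm at most $\beta$. Let $\Gamma$ act as $(-1)^j$ on $\mathcal H_j$. By (b), $\widehat H$ is block tridiagonal and $\widehat D$ is block diagonal. The off-diagonal part of $\widehat H$ is therefore $(\widehat B-\Gamma\widehat B\Gamma)/2$, whose norm is at most $\beta$. ∎

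The matrices $H$ and $\widehat H$ have the same spectrum, so the metric space plays no further role. The next lemma is a weighted energy estimate of Combes–Thomas type. The weights at the two ends are adjusted so that the estimate holds at the critical exponent itself.

**Lemma 2.4 (Resolvents of chains).** *Let $H$ be a $\beta$-chain with end vectors $\xi,\eta$, and let $\mu>0$. Assume one of the following:*

*(i) $\omega=\sinh\mu$, and $w\in\mathbb C$ satisfies $|\operatorname{Im}w|=\beta\omega$;*

*(ii) $\omega=\cosh\mu-1$, $w=0$, and $H\succeq\beta\omega I$.*

*Then*
$$|\eta^\top(H-w)^{-1}\xi|\le\frac{e^{-(N-2)\mu}}{2\beta\omega\cosh^2\mu}=\frac{2e^{-N\mu}}{\beta\omega(1+e^{-2\mu})^2}.$$

*Proof.* Let $u=(H-w)^{-1}\xi$, $x_j=\|u_j\|$, and $\tau_j=u_{j+1}^*H_{j+1,j}u_j$. We bound $x_N$.

Let $F$ multiply block $j$ by $f_j$, where $1=f_0\le\dots\le f_N$. We have $u^*F^2(H-w)u=u^*\xi$, which has modulus at most $x_0$. In case (i), take imaginary parts and use
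$$\operatorname{Im}(u^*F^2Hu)=\sum_j(f_{j+1}^2-f_j^2)\operatorname{Im}\tau_j .$$
In case (ii), use
$$\beta\omega\|Fu\|^2\le u^\top FHFu=u^\top F^2Hu-\sum_j(f_{j+1}-f_j)^2\tau_j .$$
Setting $\psi(x,y)=y^2-x^2$ in case (i) and $\psi(x,y)=(y-x)^2$ in case (ii), we obtain
$$\beta\omega\sum_jf_j^2x_j^2\le x_0+\sum_j\psi(f_j,f_{j+1})|\tau_j|.\tag{2.5}$$
The choice $F=I$ shows that $x_0>0$.

Next, test the off-diagonal part of $H$ on the vector with blocks $h_je^{i\theta_j}u_j$, where $h_j\ge0$ and the phases make every term nonnegative. This gives
$$2\sum_jh_jh_{j+1}|\tau_j|\le\beta\sum_jh_j^2x_j^2.\tag{2.6}$$

Suppose $N\ge2$. Let $p=\sqrt{1+2\omega^2}$ in case (i) and $p=1+\sqrt2\,\omega$ in case (ii). In both cases,
$$\psi(1,e^\mu)=2\omega e^\mu,\qquad\psi(1,p)=2\omega^2,\qquad p^2-\omega^2\ge\cosh^2\mu .$$
For $0<j<N$, choose $f_j=pe^{(j-1)\mu}$ and $h_j=\sqrt\omega f_j$. At the ends, choose $f_N=pf_{N-1}$, $h_0=\omega^{3/2}/p$, and $h_N=\omega^{3/2}f_{N-1}$. Then $\psi(f_j,f_{j+1})=2h_jh_{j+1}$ for every $j$. On inserting (2.6) into (2.5), all interior terms cancel, leaving
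$$\beta\omega(p^2-\omega^2)\left(p^{-2}x_0^2+p^2e^{2(N-2)\mu}x_N^2\right)\le x_0 .$$
The left side is at least $2\beta\omega\cosh^2\mu\;e^{(N-2)\mu}x_0x_N$, and the claim follows.

If $N=1$, take $f_1=\cosh\mu$, so that $\psi(1,f_1)=\omega^2$. Since $|\tau_0|\le\beta x_0x_1$ and $x_0^2+f_1^2x_1^2\ge2f_1x_0x_1$, (2.5) gives $\beta\omega(2\cosh\mu-\omega)x_1\le1$. Finally,
$$2\cosh\mu-\omega\ge2\cosh\mu-\sinh\mu\ge2e^{-\mu}\cosh^2\mu .\qquad∎$$

To pass from resolvents to pseudoinverses, expand over the distinct eigenvalues of $H$:
$$G(w):=\eta^\top(H-w)^{-1}\xi=\sum_\lambda\frac{\nu_\lambda}{\lambda-w},\qquad\sum_\lambda|\nu_\lambda|\le1 .$$
The constant Laurent coefficient of $G$ at $0$ is $\eta^\top H^+\xi$.

Let $\Omega\ni0$ be a disc or a half-plane. Let $K$ be a rational function with $K(w)=1/w+O(w)$ at $0$, with no other pole in $\overline\Omega$, and vanishing on $\partial\Omega\cap\mathbb R$. Then $GK$ has no pole on $\partial\Omega$, and the residue theorem gives
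$$\eta^\top H^+\xi=\sum_{\lambda\in\Omega\setminus\{0\}}\nu_\lambda K(\lambda)+\frac1{2\pi i}\int_{\partial\Omega}G(w)K(w)\,dw.\tag{2.7}$$
For a half-plane we also require $GK=O(|w|^{-2})$ at infinity. Below, $T_k$ is the Chebyshev polynomial, so that $T_k(\cosh z)=\cosh kz$.

**Lemma 2.5 (Indefinite chains).** *If $H$ is a $\beta$-chain with $\sigma_{>0}(H)\subseteq[a,\infty)$ and end vectors $\xi,\eta$, then $|\eta^\top H^+\xi|$ is at most the upper bound in (2.2).*

*Proof.* Fix $1\le k\le N$ and take $\Omega=\{|w|<r\}$. Define
$$y(w)=\frac{g^2+\beta^2-w^2}{2g\beta},\qquad \phi(w)=\frac{2g\rho^k}{r^2}\big[gT_k(y(w))-\beta T_{k-1}(y(w))\big],$$
$$K(w)=\frac{\phi(w)}w\left(1-\frac{w^2}{r^2}\right).$$
The polynomial $\phi$ is the residual polynomial of [12, 14] for the interval $[a,a+2\beta]$. The spectrum of $H$ may extend far beyond this interval.

If $y(w)=\cosh z$, then
$$w^2=(g-\beta e^z)(g-\beta e^{-z}),\qquad \phi(w)=\frac{g\rho^k}{r^2}\big[e^{kz}(g-\beta e^{-z})+e^{-kz}(g-\beta e^z)\big].\tag{2.8}$$
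At $w=0$ we may take $e^z=1/\rho$, which gives $\phi(0)=1$. Since $\phi$ is even, (2.7) applies. Put $t=a^2/r^2\in(0,1)$, and note that
$$\frac{2g}{r^2}=\frac{1+t}a,\qquad\frac{2(g+r)}{r^2}=\frac{(1+\sqrt t)^2}a .$$

*The sum in (2.7).* For real $\lambda$ with $a\le|\lambda|<r$, we have $y(\lambda)\in[-1,1]$. Thus $z$ is imaginary and $|g-\beta e^{\pm z}|=|\lambda|$. By (2.8),
$$|K(\lambda)|\le\frac{2g\rho^k}{r^2}(1-t)=\frac{\rho^k}a(1-t^2).$$

*The integral in (2.7).* By conjugation symmetry, it suffices to consider $|w|=r$ with $\operatorname{Im}w=\beta\sinh\mu>0$. Then $(\operatorname{Re}w)^2+\beta^2\cosh^2\mu=g^2$. Hence there is a real $\theta$ with
$$g\cos\theta=\beta\cosh\mu,\qquad g\sin\theta=-\operatorname{Re}w .$$
For $z=\mu+i\theta$, both $\cosh z$ and $y(w)$ equal $(\beta\cosh^2\mu-i\operatorname{Re}w\,\sinh\mu)/g$. Moreover,
$$|g-\beta e^{\pm z}|^2=g^2+\beta^2e^{\pm2\mu}-2\beta^2e^{\pm\mu}\cosh\mu=r^2 .$$
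So (2.8) gives $|\phi(w)|\le(g\rho^k/r)\,e^{k\mu}(1+e^{-2\mu})$. We also have $|1-w^2/r^2|=2|\operatorname{Im}w|/r$ and $\tanh\mu\le r/g$. Lemma 2.4(i) now yields
$$r|G(w)K(w)|\le\frac{2g\rho^k}{r^2}(1+\tanh\mu)\,e^{-(N-k)\mu}\le\frac{\rho^k}a(1+\sqrt t)^2e^{-(N-k)\mu}.$$

Let $M_j$ be the mean of $e^{-j\mu}$ over the circle, where $\beta\sinh\mu=|\operatorname{Im}w|$. We have shown that
$$|\eta^\top H^+\xi|\le\frac{\rho^k}a\left[1-t^2+(1+\sqrt t)^2M_{N-k}\right].\tag{2.9}$$
For $k=N$, the bracket is at most $3+2t-t^2\le4$.

It remains to obtain the second constant in (2.2). We may assume $s:=a/\beta\le1$. At $w=re^{i\vartheta}$ we have $e^\mu\ge1+\sinh\mu\ge1+\sqrt{2s}\,|\sin\vartheta|$. For $j=1+\lceil s^{-3/4}\rceil$, it follows that
$$M_j\le\int_0^1(1+\sqrt{2s}\,x)^{-j}dx\le\frac{s^{1/4}}{\sqrt2},\qquad\rho^{-j}\le e^{js}\le e^{3s^{1/4}} .$$
If $N>j$, take $k=N-j$ in (2.9). The bracket is then at most $1+4M_j\le e^{3s^{1/4}}$. If $N\le j$, use $\|H^+\|\le1/a\le\rho^{N-j}/a$. ∎

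**Lemma 2.6 (Semidefinite chains).** *If in addition $H\succeq0$, then $|\eta^\top H^+\xi|$ is at most the upper bound in (2.4).*

*Proof.* Take $\Omega=\{\operatorname{Re}w<g\}$ and $\tau=T_N(g/\beta)\ge q^{-N}/2$. Define
$$\phi(w)=\frac{2(g-w)}{2g-w}\cdot\frac{T_N((g-w)/\beta)}{\tau},\qquad K(w)=\phi(w)\left(\frac1w+\frac{2g\gamma}{2g-w}\right),$$
where
$$\gamma:=-\phi'(0)=\frac1{2g}+\frac Nr\tanh\left(N\log\frac1q\right)\le\frac1{2g}+\frac Nr .$$
Then $K(w)=1/w+O(w)$ at $0$, and $K(g)=0$. At infinity, $K=O(|w|^{N-1})$. Also $G=O(|w|^{-N-1})$, because $\eta^\top H^j\xi=0$ for $j<N$. Thus (2.7) applies.

For $\lambda\in[a,g)$, we have $|T_N((g-\lambda)/\beta)|\le1$ and $4g(g-\lambda)\le(2g-\lambda)^2$. Hence $|K(\lambda)|\le(1/a+\gamma)/\tau$.

For $w=g\pm i\beta\sinh\mu$ with $\mu>0$, we have $|2g-w|=|w|$ and $|T_N(\mp i\sinh\mu)|\le\cosh N\mu$. Lemma 2.4(i) gives $|G(w)|\cosh N\mu\le1/|\operatorname{Im}w|$. Therefore
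$$|G(w)K(w)|\le\frac{2(1+2g\gamma)}{\tau|w|^2},$$
and the integral term in (2.7) is at most $(1/g+2\gamma)/\tau$. Adding the two contributions and using $g\ge r$, we get
$$|\eta^\top H^+\xi|\le2q^N\left(\frac1a+\frac5{2g}+\frac{3N}r\right)\le\left(\frac2a+\frac{11N}r\right)q^N.\qquad∎$$

The last lemma provides the lower bounds. Part (b) realizes a polynomial approximation error as the corner entry of a function of a tridiagonal matrix, an idea used by Montanaro and Shao [10].

**Lemma 2.7 (Examples).** *There are tridiagonal matrices $A$ with scalar blocks indexed by $0,\dots,N$, satisfying $\beta(A)\le\beta$ and $\sigma_{>0}(A)\subseteq[a,\infty)$, such that, respectively:*

*(a) $A$ is invertible and $(A^{-1})_{N0}=\rho^N/a$;*

*(b) $A\succ0$ and $|(A^{-1})_{N0}|=2q^N/(a(1+q)^2)$;*

*(c) $A\succeq0$, $\|A\|\le a+2\beta$, and $|(A^+)_{N0}|\ge\frac12\left(\frac{N+1}r-\frac1a\right)q^N$.*

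*Proof.* (a) Let $A$ be lower bidiagonal, with diagonal $(\sqrt{ag},g,\dots,g,\sqrt{ag})$ and subdiagonal entries $-\beta$. Its inverse is entrywise nonnegative and has corner entry $\beta^N/(ag^N)$. The positive vectors $u=(\sqrt{g/a},1,\dots,1)$ and $v=(1,\dots,1,\sqrt{g/a})$ satisfy $Av=au$ and $A^\top u=av$. The Schur test gives $\|A^{-1}\|\le1/a$.

(b) The best uniform approximation of $1/x$ on $[a,a+2\beta]$ by polynomials of degree less than $N$ has error $E=2q^N/(a(1+q)^2)$ [6, Proposition 2.1]. Let $x_0<\dots<x_N$ be alternation points. Choose $c_i$ proportional to $1/\prod_{j\ne i}(x_i-x_j)$, with $\sum|c_i|=1$. These weights alternate in sign and annihilate polynomials of degree less than $N$. Hence $|\sum c_i/x_i|=E$.

Put $Y=\operatorname{diag}(x_i)$, $\xi_i=|c_i|^{1/2}$, and $\eta_i=\operatorname{sign}(c_i)\xi_i$. Orthonormalize $\xi,Y\xi,\dots,Y^N\xi$. In the resulting basis, $Y$ becomes a tridiagonal matrix $A$. The first basis vector is $\xi$ and the last is $\pm\eta$. Thus $|(A^{-1})_{N0}|=E$, and $\|A-gI\|\le\beta$.

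(c) Define $L\in\mathbb R^{N\times(N+1)}$ by $(Lx)_j=x_j-qx_{j-1}$ for $1\le j\le N$. Set
$$W=\operatorname{diag}(\sqrt{1-q},1,\dots,1,\sqrt{1-q}),\qquad A=\frac\beta{2q}WL^\top LW .$$
The off-diagonal entries of $A$ have modulus at most $\beta/2$, so $\beta(A)\le\beta$.

The nonzero eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $A$ are those of $\frac\beta{2q}LW^2L^\top$. By Gershgorin's theorem, they are at least $\frac\beta{2q}(1-q)^2=a$. Comparison with the Toeplitz matrix $\frac\beta{2q}LL^\top$ gives $\lambda_j\le g-\beta\cos\frac{j\pi}{N+1}$. The function $1/(g-\beta\cos\theta)$ decreases on $[0,\pi]$ and has mean $1/r$. Therefore
$$\sum_j\frac1{\lambda_j}\ge\frac{N+1}r-\frac1a .$$

The kernel of $A$ is spanned by $v=W^{-1}(1,q,\dots,q^N)^\top$. Here $v_0v_N=q^N/(1-q)$ and $\|v\|^2\le2/(1-q)$. The orthogonal projector $Q$ onto the kernel thus has $Q_{N0}\ge q^N/2$. By Cramer's rule, $((A-w)^{-1})_{N0}$ is a constant divided by $\det(A-w)$, so
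$$((A-w)^{-1})_{N0}=-\frac{Q_{N0}}w\prod_j\left(1-\frac w{\lambda_j}\right)^{-1}.$$
The constant Laurent coefficient gives $(A^+)_{N0}=-Q_{N0}\sum_j1/\lambda_j$. ∎

*Proof of Theorem 2.2.* For the upper bounds, we may assume $e_\kappa(A)>0$. To obtain (2.2), apply Lemma 2.3 to $\mathsf H(A)$ and then use Lemma 2.5. For the other two cases, apply Lemma 2.3 to $A$ itself. Lemma 2.4(ii) with $e^{-\mu}=q$, for which $\beta\omega=a$, gives (2.3). Lemma 2.6 gives (2.4).

For the lower bounds, take $V=\{0,\dots,N\}$ and $d(i,j)=\bar\kappa|i-j|$. Since $d(0,N)>\kappa$, we have $e_\kappa(A)\ge|(A^+)_{N0}|$. Parts (a) and (b) of Lemma 2.7 give (2.2) and (2.3). Part (b) also gives $\mathcal E_{\rm psd}\ge q^N/(2a)$. Averaging this with part (c), using weights $2/3$ and $1/3$, gives (2.4). ∎

Off-diagonal decay follows with the same constants.

**Corollary 2.8.** *Let $A$ belong to one of the classes in Theorem 2.2, and let $V_1,V_2\subseteq V$ be disjoint and nonempty. Then $\|A^+[\bigcup_{i\in V_1}J_i,\bigcup_{i\in V_2}I_i]\|$ is at most the corresponding upper bound with $N=\lceil d(V_1,V_2)/\bar\kappa\rceil$.*

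*Proof.* Take $\kappa=(N-1)\bar\kappa<d(V_1,V_2)$. Every $\kappa$-banded matrix vanishes on this block. ∎

### 2.3. Comparison with Existing Results

We first record the bound that follows from the optimal polynomial. It is not new.

**Proposition 2.9.** *If $A$ is $\bar\kappa$-banded and $\sigma_{>0}(A)\subseteq[a,b]$ with $0<a<b$, then (1.3) holds.*

*Proof.* For $N=1$, take $\widetilde A=0$. Otherwise let $k=\lfloor N/2\rfloor$. By [14, Theorem 1], after rescaling, an odd polynomial $xp(x^2)$ of degree $2k-1$ approximates $1/x$ on $[a,b]$ with error $\frac{a+b}{ab}(\frac{b-a}{b+a})^k$. Take $\widetilde A=p(A^\top A)A^\top$ and use the singular value decomposition, as in [13]. ∎

The rate $\rho$ is strictly faster than the rate $\sqrt{(b-a)/(b+a)}$ of (1.2) and (1.3) whenever $\beta\le b-a$. As $b\to\infty$ with $a$ and $\beta$ fixed, those two bounds lose all decay, while (2.2) is unchanged. When $\beta$ is close to $b$, (1.3) has the better rate. Section 3 determines the transition exactly.

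For $A\succ0$, the bound of [6, 13] has rate $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. This is the value of $q$ for $D=\frac{a+b}2I$ and $\beta=\frac{b-a}2$. Any better block diagonal $D$ gives a strictly faster rate in (2.3). In [13], the bound is also asserted for singular $A\succeq0$, and there it needs the correction in (2.4).

**Proposition 2.10.** *Let $0<a<b$, $\bar\kappa=1$, and $q=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. No bound $e_\kappa(A)\le C(a,b)\,q^\kappa$ holds for all integers $\kappa\ge1$ and all $1$-banded $A\succeq0$ with $\sigma_{>0}(A)\subseteq[a,b]$.*

*Proof.* Apply Lemma 2.7(c) with $\beta=(b-a)/2$ and let $N=\kappa+1\to\infty$. ∎

The argument in [13] fails for such matrices because its polynomial need not vanish at $0$. The general bound (1.2) is unaffected.

Finally, the standard Combes–Thomas estimate [1, Chapter 10] applies to a symmetric invertible $A$ with $\|A^{-1}\|\le1/a$. It gives
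$$|(A^{-1})_{ij}|\le\frac{e^{-\mu d(i,j)}}{a-S_\mu}\qquad\text{if }\ S_\mu:=\max_i\sum_j|A_{ij}|\big(e^{\mu d(i,j)}-1\big)<a .$$
Exponents of the form $\log(1+a/\beta)$ are thus classical for single entries of an inverse, with a row sum in place of $\beta$. Related estimates for block Jacobi matrices appear in [8]. Theorem 2.2 controls the approximation error in operator norm, allows arbitrary rank, and holds at the critical exponent with an asymptotically optimal constant.

## 3. Optimal Rates under Additional Information

More may be known about $A$ than $a$ and $\beta$. We consider two classes of matrices with $\sigma_{>0}(A)\subseteq[a,\infty)$ and attach a function $\Phi$ to each.

**Class I (bounded norm).** Let $a<b$ and $0<\beta\le\sqrt{b^2-a^2}$. The matrix $A$ is $\bar\kappa$-banded, with $\beta(A)\le\beta$ and $\|A\|\le b$. Let $c$ be the largest number in $[0,\beta]$ such that
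$$(a+c-c\cos\theta)^2+\beta^2\sin^2\theta\le b^2\quad\text{for all }\theta.\tag{3.1}$$
Set $\Phi(\mu)=c(\cosh\mu-1)+\beta\sinh\mu$.

**Class II (several ranges).** Here $A=A_0+\dots+A_L$, where $A_\ell$ is $\ell\bar\kappa$-banded and $\|A_\ell\|\le\beta_\ell$ for $\ell\ge1$. The $\beta_\ell$ are not all zero. Set $\Phi(\mu)=\sum_{\ell\ge1}\beta_\ell(e^{\ell\mu}-1)$.

**Theorem 3.1.** *For either class, let $\mu_*>0$ solve $\Phi(\mu_*)=a$. Every $A$ in the class, of any shape and rank, satisfies*
$$e_\kappa(A)\le\frac4a(2+\mu_*N)^2e^{-\mu_*N}.$$
*No bound $Ce^{-\mu N}$ with $\mu>\mu_*$ holds for all $\kappa$ and all $A$ in the class.*

*Proof.* Assume $e_\kappa(A)>0$, apply Lemma 2.3 to $\mathsf H(A)$, and write $H$ for the resulting direct sum. Let $X$ act as multiplication by $j$ on $\mathcal H_j$. For $0<\mu<\mu_*$, put $\delta=a-\Phi(\mu)>0$ and write
$$T:=e^{\mu X}He^{-\mu X}=C+S,$$
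with $C$ symmetric and $S$ skew-symmetric. We claim that $\|S\|\le\Phi(\mu)$ and
$$\|Cx\|-\|Sx\|\ge\delta\|x\|\qquad\text{for all }x\in\operatorname{ran}H.\tag{3.2}$$
Note that $\|Hx\|\ge a\|x\|$ for these $x$.

*The claim for Class II.* Write $H=\sum H_\ell$, where $H_\ell$ is symmetric, has block bandwidth $\ell$, and has norm at most $\beta_\ell$ for $\ell\ge1$. The function $e^{i\theta X}H_\ell e^{-i\theta X}$ is a trigonometric polynomial of degree at most $\ell$. By Bernstein's inequality, the $j$-fold commutator of $X$ with $H_\ell$ has norm at most $\ell^j\|H_\ell\|$. In the Taylor series of $T$ in $\mu$, the even terms are symmetric and the odd terms are skew-symmetric. Thus $\|C-H\|+\|S\|\le\Phi(\mu)$, which proves the claim.

*The claim for Class I.* Let $O$ be the off-diagonal part of $H$, and let $R=XH-HX$. Then
$$C=H+(\cosh\mu-1)O,\qquad S=(\sinh\mu)R,$$
$$e^{i\theta X}He^{-i\theta X}=H_\theta+i(\sin\theta)R,\qquad H_\theta:=H-(1-\cos\theta)O .$$
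The matrix $iR$ is unitarily equivalent to $O$, so $\|R\|\le\beta$. This bounds $S$, and it proves (3.2) if $c=\beta$.

If $c<\beta$, maximality of $c$ gives equality in (3.1) at some $\theta$ with $\cos\theta\ne1$. Put $y=a+c(1-\cos\theta)$. Let $x\in\operatorname{ran}H$ be a real unit vector, and put $\omega=\|Rx\|\le\beta$. Since $\|H\|\le b$,
$$\|H_\theta x\|^2+\omega^2\sin^2\theta\le b^2=y^2+\beta^2\sin^2\theta .$$
The Cauchy–Schwarz inequality gives $y\|H_\theta x\|+\beta\omega\sin^2\theta\le b^2$, that is,
$$\|H_\theta x\|\le y+\beta(\beta-\omega)\sin^2\theta/y .$$
Now $C=(1+t)H-tH_\theta$ with $t=(\cosh\mu-1)/(1-\cos\theta)$. Hence
$$\|Cx\|\ge a-c(\cosh\mu-1)-(\beta-\omega)\,\frac{\beta(1+\cos\theta)(\cosh\mu-1)}y .$$
The fraction is at most $\sinh\mu$, because
$$2\beta(\cosh\mu-1)\le\beta\sinh^2\mu\le a\sinh\mu\le y\sinh\mu .$$
Subtracting $\|Sx\|=\omega\sinh\mu$ gives (3.2).

*The upper bound.* Let $Z=e^{\mu X}H^+e^{-\mu X}$ and $P=TZ=ZT$, so that $TP=T$ and $ZP=Z$. By (3.2), $T$ is injective on $\operatorname{ran}H$. Since $T$ and $H$ have the same rank, for each unit vector $v$ there is $x\in\operatorname{ran}H$ with $Tx=Pv$. Then $T^2x=Tv$, so
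$$\|Cx\|^2-\|Sx\|^2=x^\top T^2x=x^\top Tv\le\|Cx\|+\|Sx\| .$$
Thus $\|Cx\|-\|Sx\|\le1$. It follows that $\|x\|\le1/\delta$ and
$$\|Pv\|\le\|Cx\|+\|Sx\|\le1+2\|S\|/\delta\le2a/\delta .$$
As $v$ was arbitrary, $\|P\|\le2a/\delta$. Since $Zv=ZTx=Px$, we get $\|Z\|\le2a/\delta^2$. Consequently,
$$e_\kappa(A)\le\eta^\top H^+\xi=e^{-\mu N}\eta^\top Z\xi\le\frac{2a}{\delta^2}e^{-\mu N}.$$
Choose $\mu=(1-\epsilon)\mu_*$ with $\epsilon=2/(2+\mu_*N)$. Convexity of $\Phi$ gives $\delta\ge\epsilon a$, and $e^{-\mu N}\le e^2e^{-\mu_*N}$. The bound follows because $e^2/2<4$.

*Optimality.* Let $p$ be the Laurent polynomial with $p(e^\mu)=a-\Phi(\mu)$. On the unit circle, $\operatorname{Re}p\ge a$. In Class I, $p(e^{i\theta})=a+c-c\cos\theta-i\beta\sin\theta$, so also $|p|\le b$ and $|p-(a+c)|\le\beta$ there.

Let $U$ be the shift on a cycle with $M$ nodes and edge length $\bar\kappa$. The normal matrix $p(U)$ belongs to the class. As $M\to\infty$, the $(N,0)$ entry of its inverse tends to the $N$th Laurent coefficient $c_N$ of $1/p$ on the unit circle. The worst-case error is therefore at least $|c_N|$. Since $1/p$ has a pole at $e^{\mu_*}$, we have $\limsup|c_N|^{1/N}\ge e^{-\mu_*}$. ∎

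**Corollary 3.2.** *Let $0<a<b$. For $\bar\kappa$-banded matrices with $\sigma_{>0}(A)\subseteq[a,b]$ and $\beta(A)\le\beta$, the rate $\sqrt{(b-a)/(b+a)}$ in (1.2) and (1.3) is optimal if and only if $\beta\ge\sqrt{b^2-a^2}$.*

*Proof.* Put $v=\sqrt{b^2-a^2}$ and write this rate as $e^{-\mu_b}$. Then $\cosh\mu_b=b/v$ and $\sinh\mu_b=a/v$. For $\beta\le v$, taking $\theta=\pi/2$ in (3.1) gives $c\le v(v-\beta)/a$. If $\beta<v$, it follows that
$$\Phi(\mu_b)\le\frac{a(v-\beta)}{b+v}+\frac{a\beta}v<a,$$
so $\mu_*>\mu_b$. If $\beta=v$, then $c=0$ and $\mu_*=\mu_b$. Increasing $\beta$ further only enlarges the class. ∎

## 4. Application to Optimal Control

In [13], bound (1.2) yields decay estimates for linear-quadratic control that are uniform in the time step, provided that the dynamics matrix $\Lambda$ is bounded. Spatial discretizations of partial differential equations violate this condition. We show how Theorem 2.2 handles the dissipative case.

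Consider the implicit Euler problem
$$\min\ \sum_{k=1}^K\left(\tfrac12\|Cs_k\|^2+\tfrac12\|u_k\|^2-q_k^\top s_k-r_k^\top u_k\right)\quad\text{s.t.}\quad\frac{s_k-s_{k-1}}h=\Lambda s_k+Bu_k+d_k,$$
with $s_0=0$. Let $\mathbf B=I\otimes B$ and $\mathbf C=I\otimes C$. Let $M$ be block lower bidiagonal, with diagonal blocks $I/h-\Lambda$ and subdiagonal blocks $-I/h$. The optimality conditions are $H_h(s,u,\lambda)=(q,r,d)$, where
$$H_h=\begin{bmatrix}\mathbf C^\top\mathbf C&0&M^\top\\0&I&-\mathbf B^\top\\M&-\mathbf B&0\end{bmatrix}.$$
Placing $(s_k,u_k,\lambda_k)$ at time $kh$ makes $H_h$ an $h$-banded matrix.

**Theorem 4.1.** *Suppose that $\Lambda+\Lambda^\top\preceq-2\alpha I$ with $\alpha>0$, and that $\|B\|,\|C\|\le L$. There is $a>0$, depending only on $\alpha$ and $L$, such that*
$$e_\kappa(H_h)\le\frac4a(1+ah)^{-\kappa/h}\qquad\text{for all }h,\ K,\ \kappa .$$

*Proof.* We have $x^\top Mx\ge\alpha\|x\|^2$, so $\|M^{-1}\|\le1/\alpha$. Eliminate $s=M^{-1}(\mathbf Bu+d)$ and $\lambda=M^{-\top}(q-\mathbf C^\top\mathbf Cs)$. With $E=\mathbf CM^{-1}\mathbf B$, this leaves
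$$(I+E^\top E)u=r+\mathbf B^\top M^{-\top}(q-\mathbf C^\top\mathbf CM^{-1}d).$$
Hence $\|H_h^{-1}\|\le1/a$ for some $a=a(\alpha,L)$. Only the blocks $-I/h$ connect different times, so $\beta(H_h)\le1/h$. Now apply (2.2), noting that $N>\kappa/h$. ∎

For $h\le1/a$, the bound is at most $(4/a)2^{-a\kappa}$, whatever the size of $\Lambda$. By contrast, $b\ge\|\Lambda\|$, so the exponential factors in (1.2) and (1.3) tend to $1$ when $h\|\Lambda\|\to\infty$. This happens for the heat equation when the time step is proportional to the spatial mesh size. Temporal decay for evolution equations is known from weighted estimates [7]. Here its discrete, operator-norm form follows directly from the general theorem.

## 5. Conclusions and Future Work

The smallest nonzero singular value and the coupling between nodes determine, up to an absolute constant, the worst-case error of banded approximation of a pseudoinverse. The rate based on the condition number is optimal only when $\beta\ge\sqrt{b^2-a^2}$.

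Three questions remain open. We have not determined the exact constant in (2.2) for fixed $a/\beta$. We do not know whether the polynomial factor in Theorem 3.1 can always be removed. Finally, our upper bounds come from duality. A best approximant can be computed by semidefinite programming, but a short recurrence attaining (2.2) for rank-deficient matrices would be more useful in practice.
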